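# On Teaching a Learner with Spare Halfspaces

Claude

*Autonomous unpublished manuscript*

Keywords: computational learning theory, teaching dimension, specification number, intersections of halfspaces

## 1 Introduction

In the teaching model of Goldman and Kearns [5] and Shinohara and Miyano [13], the teacher's examples must eliminate every concept in the learner's class other than the target. A learner who overestimates the complexity of the target can therefore be very hard to teach. Servedio [12] proved exponential lower bounds using classes which have enough room to add single points to the target. Back de Luca and Fountoulakis [3] recently showed how little room is needed: for threshold circuits of depth at least two, one spare gate makes *every* target exponentially hard to teach.

An intersection of halfspaces is a depth-two threshold circuit whose top gate is fixed to be an AND, and here a point cannot always be added. Servedio [12, Lemma 5] found seven labels on $\{0,1\}^3$ which force the eighth in any intersection of two halfspaces. He used this to save one example out of $2^n$ when teaching a hyperplane $w\cdot x=\theta$.

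In this note we ask how large such savings can be, and how many spare halfspaces they survive. Let $m(n,j,k)$ be the least number of examples with which some intersection of $j$ halfspaces over $\{0,1\}^n$ can be taught to a learner who allows $k\ge j$ halfspaces. We determine this quantity exactly for $j=1$, and up to a fixed polynomial for all other values of the parameters:

- For one halfspace, $m(n,1,k)=\sum_{i=0}^k\binom ni$.
- For $2\le j\le k$, we have $m(n,j,k)=\min\{2^n,\ nk2^{k/j}\}^{\Theta(1)}$, with absolute constants in the exponent.

Thus the second halfspace makes teaching much easier. No single halfspace is teachable with polynomially many examples once $k$ is unbounded. Some hyperplane is teachable with polynomially many examples for $k=O(\log n)$, and no intersection of two halfspaces is for larger $k$.

To our knowledge, only the case $j=k$ had been treated. The value $m(n,1,1)=n+1$ is due to Hu [7] and Anthony et al. [2]; see also [1]. A standard halving argument (see [3]) gives $m(n,k,k)=O(kn^2)$, but the concept it finds may use all $k$ halfspaces. Zamaraeva [14] studied teaching sequences for intersections of halfspaces on grids, including against the class of all polytopes, with size bounds mainly in the plane.

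Section 2 settles the case $j=1$ and proves the lower bounds. Section 3 constructs a hyperplane with few but well-spread points, and Section 4 uses it to prove the upper bounds.

### 1.1 Definitions

A *form* is a real affine function $u(x)=u_0+\sum_a u_ax_a$, and a *halfspace* is a set $\{x\in\{0,1\}^n:u(x)\ge0\}$. Let $H_k$ be the class of intersections of $k$ halfspaces, so $H_j\subseteq H_k$ for $j\le k$. We identify a sequence of labeled examples with its set $S$ of instances. It is a *teaching sequence* for $f$ in $H_k$ if no other member of $H_k$ agrees with $f$ on $S$. The *specification number* $\mathrm{spec}_k(f)$ is the least size of such a sequence, and

$$m(n,j,k)=\min_{f\in H_j}\mathrm{spec}_k(f).$$

The *weight* $|x|$ of a point is its number of 1s, and $x_J$ is its restriction to the coordinates in $J$. Norms without a subscript are Euclidean, and $\log$ is to base 2.

## 2 Single Halfspaces and Lower Bounds

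### 2.1 An easy-to-teach halfspace

Suppose that $g\in H_k$ accepts all points of weight $k-1$ and rejects all points of weight $k$. We claim that it rejects all heavier points. The case $k=2$, $n=3$ gives Servedio's lemma.

Let $g$ be defined by forms $g_1,\dots,g_k$, and suppose that it accepts $x$ with $|x|>k$. Whenever $g_i$ has a nonnegative coefficient in the support of $x$, choose one such coordinate $a_i$. Take $q\le x$ of weight $k$ with a 1 in every chosen coordinate. If $a_i$ was chosen, then turning it off in $q$ gives an accepted point and does not increase $g_i$, so $g_i(q)\ge0$. Otherwise $g_i(q)\ge g_i(x)\ge0$. Hence $g$ accepts $q$, a contradiction.

It follows that the points of weight at most $k$ teach the halfspace $|x|\le k-1$ in $H_k$.

### 2.2 The lower bounds

Every teaching sequence $S$ in $H_k$ has at least $n+1$ points. Otherwise some form vanishes on $S$ but not at some point $x$ of the cube. Adding a large multiple of it, with the appropriate sign, to all the defining forms changes the label of $x$ and no label on $S$.

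Now let $k\ge2$ and let $h$ be any halfspace. After complementing variables and perturbing the coefficients, we may write $h=\{y:w\cdot y\le\theta\}$ with all $w_a>0$. We show that for each $x$ with $|x|\le k$, some concept in $H_k$ differs from $h$ only at $x$.

If $x\in h$, then $h\setminus\{x\}\in H_2$. If $x=0\notin h$, then $h$ is empty and $\{0\}$ is a halfspace. In the remaining case put $\Delta=w\cdot x-\theta>0$ and intersect the at most $k$ halfspaces

$$w\cdot y-\Delta y_a\le\theta,\qquad\text{where } x_a=1 .$$

The intersection contains $h\cup\{x\}$. Any of its points $y\notin h$ satisfies $y\ge x$ and $w\cdot y\le w\cdot x$, so $y=x$.

Thus a teaching sequence for $h$ contains all points of weight at most $k$. Together with Section 2.1, and the bound $n+1$ for $k=1$, this proves

**Theorem 1** *For all $n,k\ge1$, we have $m(n,1,k)=\sum_{i=0}^k\binom ni$.*

Next let $S$ teach an arbitrary $f\in H_j$ in $H_k$, and suppose that $|S|<2^n$. Then $|S|\ge k$. Indeed, the complement of any set of at most $k$ points lies in $H_k$. If $|S|<k$, we obtain two consistent concepts by removing the negative examples from the cube, with or without one point outside $S$.

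We also have $|S|\ge2^{\lfloor k/j\rfloor}$. For $k=j$ this follows from $|S|\ge n+1$. For $k>j$ we use disjoint subcubes, as in [3]. Let $t=\min\{n,\lfloor k/j\rfloor\}$, and let $Q$ be the subcube on which the first $t$ coordinates equal $\sigma$. If $f=h_1\cap\dots\cap h_j$, then $f\setminus Q\in H_{j+1}$ and

$$f\cup Q=\bigcap_{i\le j,\ a\le t}\bigl(h_i\cup\{y:y_a=\sigma_a\}\bigr)\in H_{jt}.$$

One of these two concepts differs from $f$, and only inside $Q$. So $S$ meets all $2^t$ such subcubes, and $|S|<2^n$ forces $t=\lfloor k/j\rfloor$. We have shown

**Theorem 2** *For $1\le j\le k$, either $m(n,j,k)=2^n$ or $m(n,j,k)\ge\max\{n+1,\ k,\ 2^{\lfloor k/j\rfloor}\}$.*

### 2.3 Discussion

In Section 2.1 each of the learner's halfspaces is defeated by fixing one coordinate of the negative example $q$. The proof compares $q$ with a positive point $p$ which differs from it in that coordinate alone. Providing such neighbours is what costs about $n^k$ examples.

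However, $p$ need not be a neighbour of $q$. On the coordinates which have not been fixed, it is enough that the form in question be no larger at $p$ than at $q$. Much smaller sets can provide such comparisons.

## 3 A Hyperplane with Few but Well-Spread Points

For a form $u$ and a set $J$ of coordinates, write $u^J(y)=\sum_{a\notin J}u_ay_a$. Let $\ell$ be a positive integer and $\mathcal U$ a set of forms. We call a family $(Z_b)$ of subsets of a cube *$\ell$-good for $\mathcal U$* if the following holds. For every index $b$, every $J$ with $|J|\le\ell$, every $\sigma\in\{0,1\}^J$, and every list of at most $2^\ell$ forms from $\mathcal U$, there is a point $q\in Z_b$ with $q_J=\sigma$ such that:

$(*)$ For each listed form $u$, each index $b'$ and each $\tau\in\{0,1\}^J$, some $p\in Z_{b'}$ has $p_J=\tau$ and $u^J(p)\le u^J(q)$.

We first obtain small good families from a congruence. We then turn the congruence into an equation.

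### 3.1 Random congruences

Let $M$ be an odd prime, and let $A$ be a form on $\{0,1\}^d$ whose $d+1$ coefficients are independent and uniform in $\{0,\dots,M-1\}$. Put

$$Z_b=\{y:A(y)\equiv b\pmod M\},\qquad N=2^d/M .$$

This is subset-sum hashing [8]. Its pairwise independence is too weak for us, because we need exponentially small failure probability even when $N$ is polynomial in $d$. We therefore use high moments. Moments of fixed order were used for a related problem by Borgs et al. [4], and our count of dependencies is an elementary form of Odlyzko's argument [10].

**Lemma 3** *Let $d$ be sufficiently large and $N\ge d^8$. For every $b$ and every $\varphi:\{0,1\}^d\to[-1,1]$ with mean $\bar\varphi$,*

$$\Pr\Bigl[\ \Bigl|\sum_{y\in Z_b}\varphi(y)-N\bar\varphi\Bigr|>N^{3/4}\Bigr]\le2^{-d/400}.$$

**Proof:** Let $\xi_y$ indicate that $y\in Z_b$, and let $X=\sum_y\varphi(y)\xi_y-N\bar\varphi$. Call a set of points *independent* if it is affinely independent over $\mathbb F_M$. Such a set $I$ lies in $Z_b$ with probability $M^{-|I|}$. Any two points are independent, so Chebyshev's inequality bounds the probability in question by $N^{-1/2}$. This suffices if $N>2^{d/40}$.

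Otherwise let $t\ge2$ be the largest even integer with $N^t\le2^{d/20}$. Then

$$N^t>2^{d/40},\qquad t\le d\le N^{1/8},\qquad (3/4)^d\le N^{-8t}.$$

Call an independent set *degenerate* if its affine hull contains a further point of the cube. We bound the probability that $r$ uniformly random points form a degenerate set of size $r$. If they do, they remain independent on some $r-1$ coordinates. Fix these coordinates and the values of the further point on them, in at most $(2d)^{r-1}$ ways, and reveal the random points on these coordinates. This determines the coefficients of the affine combination, of which at least two, say $c$ and $c'$, must be nonzero.

Since $M$ is odd, $0,c,c',c+c'$ take at least three values. So in each remaining coordinate, independently, the combination lies in $\{0,1\}$ with probability at most $3/4$. The probability of degeneracy is therefore at most $(3d)^r(3/4)^d$. Summing over degenerate sets $D$ with $|D|\le2t$ gives

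$$\Delta:=\sum_DM^{-|D|}\le\sum_{r=1}^{2t}(3dN)^r(3/4)^d\le N^{3t}(3/4)^d\le N^{-5t}.$$

Let $G$ be the event that all subsets of $Z_b$ of size at most $t$ are independent. Suppose that $G$ fails and that $I\subseteq Z_b$ is independent with $|I|\le t$. Extend $I$ to an affine basis of its union with a dependent subset of $Z_b$ of size at most $t$. This basis is a degenerate subset of $Z_b$ of size at most $2t$. Hence

$$\Pr[\neg G]\le\Delta,\qquad\sum_{I\text{ independent},\ |I|\le t}\Pr[I\subseteq Z_b,\ \neg G]\le4^t\Delta .$$

Every dependent set contains a degenerate set, so also

$$\sum_{I\text{ dependent},\ |I|\le t}M^{-|I|}\le\Delta\sum_{s=0}^tN^s\le(2N)^t\Delta .$$

Expand $X^t=\sum_{|I|\le t}a_I\prod_{y\in I}\xi_y$, where $|a_I|\le(t+N)^t\le(2N)^t$. Define $X'$ like $X$, but with mutually independent indicators of mean $1/M$. The last two displays give

$$\mathbf E[X^t1_G]\le\mathbf E[X'^t]+(2N)^t\bigl(4^t+(2N)^t\bigr)\Delta\le\mathbf E[X'^t]+1 .$$

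The variable $X'$ is a sum of independent centered terms bounded by 1, with total variance at most $N$. In its $t$-th moment only partitions of the $t$ factors into classes of size at least two contribute. Thus $\mathbf E[X'^t]\le t^tN^{t/2}\le N^{5t/8}$. Markov's inequality now yields

$$\Pr[|X|>N^{3/4}]\le2N^{-t/8}+\Delta\le3\cdot2^{-d/320}\le2^{-d/400}.\qquad\blacksquare$$

This bound does not permit a union bound over all halfspaces. In the next proof we instead test only directions supported on a small fraction of the coordinates, and control the remaining coordinates through centroids. The separation of large from small coefficients goes back to work on Rademacher sums [9]. The grouping of small coefficients follows Rabani and Shpilka [11].

**Lemma 4** *There is an absolute integer constant $K$ with the following property. If $K\ell\le d\le2^\ell$ and $N\ge2^{K\ell}$, then for some choice of $A$ the sets $Z_b$ with $|b|\le4^\ell$ have at most $2N$ points each and are $\ell$-good for all forms.*

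**Proof:** We use $\pm1$ coordinates, which does not affect $(*)$. Set

$$B=10^4,\qquad\lambda=3\sqrt\ell,\qquad\Lambda=2\sqrt B(\lambda+1),\qquad t=\lceil16B(\Lambda+1)^2\rceil=O(\ell).$$

Divide the coordinates into $B$ parts of size at most $\lceil d/B\rceil$. Throughout, $C$ denotes a subcube with at most $\ell+t$ fixed coordinates, and $|b|\le4^\ell$.

For each $C$ and each part, consider the unit vectors supported on the free coordinates of $C$ in that part. Fix a $\frac12$-net $\mathcal N$ of these vectors. Also fix a $\frac1{12}$-net $\mathcal N'$ of those which satisfy $\|v\|_\infty\le1/\sqrt{2t}$. Each net is taken inside the set it approximates, and by the usual volume bound has at most $25^{\lceil d/B\rceil}$ members.

For $v\in\mathcal N'$ let $W_v=\{y\in C:v\cdot y\ge\sqrt t/2\}$. We can greedily divide the support of $v$ into $t$ groups, each of squared norm at least $1/(2t)$. The contribution $Y$ of a group to $v\cdot y$ is symmetric and satisfies $\mathbf EY^4\le3(\mathbf EY^2)^2$. By the Paley–Zygmund inequality, $Y\ge1/(2\sqrt t)$ with probability at least $1/24$. Hence $|W_v|\ge24^{-t}|C|$.

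Let $\chi_v$ be the centroid of $W_v$, restricted to the free coordinates of $C$. It vanishes outside the part containing $v$. Jensen's inequality gives

$$e^{\|\chi_v\|^2}\le\mathbf E_{y\in W_v}e^{\chi_v\cdot y}\le24^te^{\|\chi_v\|^2/2},$$

and therefore

$$v\cdot\chi_v\ge\sqrt t/2,\qquad\|\chi_v\|\le3\sqrt t.\tag{1}$$

*Choosing $A$.* Let $\psi(s)=\max\{|s|-\lambda,0\}$. For $v\in\mathcal N$, the mean of $\psi(v\cdot y)$ over $C$ is at most $\int_\lambda^\infty2e^{-s^2/2}ds\le2^{-\ell-3}$.

Apply Lemma 3, for every $b$ and $C$, to the functions $1_C\,\psi(v\cdot y)/\sqrt d$ with $v\in\mathcal N$. Apply it also to $1_W$ and $1_W\,y_a$, where $a$ is any coordinate and $W$ is $C$ or one of the sets $W_v$. For large $K$ there are at most $2^{d/2000}$ subcubes $C$, and at most $2^{d/1000}$ applications for each. So some $A$ satisfies all the estimates. In particular $|Z_b|\le2N$.

Each $W$ has density at least $\delta=2^{-\ell-t}24^{-t}$ in the cube. Dividing the estimates by the one for $1_W$ shows that each tested mean over $Z_b\cap W$ is within $4N^{-1/4}/\delta$ of the mean over $W$. For large $K$ this error is at most $2^{-\ell-3}/\sqrt d$. Consequently:

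(a) Each $Z_b\cap W$ is nonempty, and its centroid is within distance 1 of the centroid of $W$.

(b) For $v\in\mathcal N$, the mean of $\psi(v\cdot y)$ over $Z_b\cap C$ is at most $2^{-\ell-2}$.

*Two consequences.* Let $w$ be any vector supported on the free coordinates of $C$. We claim that

$$|w\cdot y|\le\Lambda\|w\|\ \text{ for all but a }2^{-\ell-2}\text{ fraction of }y\in Z_b\cap C,\tag{2}$$

$$w\cdot p\le-\Lambda\|w\|+\tfrac t2\|w\|_\infty\ \text{ for some }p\in Z_b\cap C.\tag{3}$$

We may assume $\|w\|=1$. The convex hull of a $\frac12$-net of a unit sphere contains the ball of radius $\frac12$. The norms of the $B$ components of $w$ sum to at most $\sqrt B$. So $w/(2\sqrt B)$ is a convex combination of $0$ and members of the nets $\mathcal N$. Since $\psi$ is convex and $\psi(0)=0$, the bound in (b) holds for this vector too. Markov's inequality gives (2).

For (3), first suppose that $\|w\|_\infty>1/\sqrt{2tB}$. Then $\frac t2\|w\|_\infty\ge\Lambda+1$, and (a) with $W=C$ supplies a point with $w\cdot p\le1$, as required.

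Otherwise take a part on which $-w$ has norm at least $1/\sqrt B$. After normalization this component has entries of size at most $1/\sqrt{2t}$, so it is within $\frac1{12}$ of some $v\in\mathcal N'$. By (1),

$$-w\cdot\chi_v\ge\frac1{\sqrt B}\Bigl(\frac{\sqrt t}2-\frac{3\sqrt t}{12}\Bigr)\ge\Lambda+1 .$$

Now (a) with $W=W_v$ supplies a point with $w\cdot p\le-\Lambda$. This proves (3).

*Goodness.* Let $b,J,\sigma$ and a list of forms be given. For each listed $u$, let $T$ consist of the $t$ coordinates outside $J$ with the largest $|u_a|$, and let $\gamma=\min_{a\in T}|u_a|$. Let $s$ be the vector of signs of $u$ on $T$, taking $+1$ for a zero coefficient. Let $w$ be the coefficient vector of $u$ outside $J\cup T$, so $\|w\|_\infty\le\gamma$.

Apply (2) to all these vectors, of which there are at most $2^{\ell+1}$. We obtain $q\in Z_b$ with $q_J=\sigma$ such that, for every listed form, $|w\cdot q|\le\Lambda\|w\|$ and $|s\cdot q|\le\Lambda\sqrt t\le t/2$. Thus $q$ agrees with $s$ on at least $t/4$ coordinates of $T$, and

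$$u^J(q)\ge-\sum_{a\in T}|u_a|+\tfrac t2\gamma-\Lambda\|w\| .$$

Given $b'$ and $\tau$, apply (3) to $Z_{b'}$ in the subcube $y_J=\tau$, $y_T=-s$. It yields a point $p$ for which $u^J(p)$ is at most the right-hand side. ∎

### 3.2 Absorbing the carries

The solutions of $A(y)\equiv b$ lie on many parallel hyperplanes, distinguished by the carry $(b-A(y))/M$. We bring them onto one hyperplane by letting additional variables absorb the carry. The last stage does this in unary.

Call a form *balanced* if its coordinates can be divided into two equal halves, with nonnegative coefficients on the first and nonpositive coefficients on the second.

**Lemma 5** *Let $D\ge\ell$ be an integer. The layers $\{v\in\{0,1\}^{60D}:|v|=30D+c\}$, $|c|\le D$, are $\ell$-good for balanced forms.*

**Proof:** Choose $q$ uniformly in the given layer subject to $q_J=\sigma$. Outside $J$ it has at least $28D$ ones and $28D$ zeros, and each half of a listed form has between $29D$ and $30D$ coordinates. So outside $J$ the expected number of ones in the first half exceeds $13D$, as does the expected number of zeros in the second half.

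Hoeffding's inequality [6] states that a sum of $r$ bits sampled without replacement falls at least $a$ below its mean with probability at most $e^{-2a^2/r}$. Each of the two counts is therefore less than $3D$ with probability at most $e^{-6D}$. Since $2^{\ell+1}e^{-6D}<1$, some $q$ makes both counts at least $3D$ for every listed form.

Changing the layer and the pattern on $J$ changes the required number of ones outside $J$ by at most $3D$. We can make this change by turning off ones in the first half, or by turning on zeros in the second. Neither increases $u^J$. ∎

A unary carry of size about $n$ would need too many variables, so we first shrink it with a second congruence.

**Lemma 6** *There is an absolute constant $K_1$ such that, whenever $K_1\ell\le n\le2^\ell$, there are a form $r$ on $\{0,1\}^n$ with integer coefficients and a set $\mathcal U$ of forms with these properties:*

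1. *Every form can be written as $u-\mu r$ with $u\in\mathcal U$ and $\mu\in\mathbb R$.*
2. *The level sets $\{x:r(x)=b\}$, for integers $|b|\le4^\ell$, have at most $2^{K_1\ell}$ points each and are $\ell$-good for $\mathcal U$.*

**Proof:** Put $d_2=(K+2)\ell$, $D=d_2+2$ and $d_1=n-d_2-60D$. For large $K_1$ we have $d_1\ge(K+4)\ell$. Write $x=(y,z,v)$, with blocks of lengths $d_1$, $d_2$ and $60D$. By Bertrand's postulate there are primes with

$$2^{d_1-K\ell-1}<M_1\le2^{d_1-K\ell},\qquad2^\ell<M_2\le2^{\ell+1}.$$

Note that $M_1\ge4^\ell$. Lemma 4 provides forms $A_1(y)$ and $A_2(z)$ for these moduli. Define

$$r(y,z,v)=A_1(y)+M_1\bigl(A_2(z)+M_2(|v|-30D)\bigr).$$

Let $\mathcal U$ consist of the forms whose restriction to the third block is balanced. All coefficients of $r$ in that block equal $M_1M_2$. Adding a multiple of $r$ to any form can therefore move a median of its coefficients in that block to zero. This gives property 1.

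For $|b|\le4^\ell$, the solutions of $r=b$ are exactly the points obtained as follows:

- Choose $y$ with $A_1(y)\equiv b\pmod{M_1}$, and put $c_1=(b-A_1(y))/M_1$. Then $|c_1|\le d_1+2\le2^\ell$.
- Choose $z$ with $A_2(z)\equiv c_1\pmod{M_2}$, and put $c_2=(c_1-A_2(z))/M_2$. Then $|c_2|\le D$.
- Choose $v$ with $|v|=30D+c_2$.

There are at most $2^{K\ell+2}\,2^{d_2+60D}=2^{O(\ell)}$ such points.

At each step we choose from a member of an $\ell$-good family, by Lemmas 4 and 5. Given $b,J,\sigma$ and a list from $\mathcal U$, choose the three blocks of $q$ in order, each satisfying $(*)$ for the restrictions of these data to its block. Given $u$, $b'$ and $\tau$, choose the three blocks of $p$ in the same order using $(*)$. The carries of $p$ may differ from those of $q$, but $(*)$ holds for every index. Adding the three inequalities gives $u^J(p)\le u^J(q)$. ∎

## 4 Short Teaching Sequences for Two or More Halfspaces

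### 4.1 Hyperplanes

**Theorem 7** *There is an absolute constant $c$ such that, for all $n\ge1$ and $k\ge2$, some hyperplane $f=\{x:w\cdot x=\theta\}$ has $\mathrm{spec}_k(f)\le(n2^k)^c$.*

**Proof:** Let $\ell=k+\lceil\log n\rceil$. If $n<K_1\ell$, the whole cube is a short enough teaching sequence. Otherwise take $r$ from Lemma 6, and let

$$f=\{x:r(x)=0\},\qquad S=\{x:|r(x)|\le n\}.$$

Then $|S|\le(2n+1)2^{K_1\ell}$.

Suppose that $g\in H_k$ agrees with $f$ on $S$ but $g\ne f$. Then $g$ accepts some $x\notin S$. Replacing $r$ by $-r$ if necessary, assume $r(x)\ge n+1$. Write the forms defining $g$ as $u_i-\mu_ir$ with $u_i\in\mathcal U$. Then $u_i\ge0$ on $f$, and $u_i(x)\ge\mu_ir(x)$.

For each $i$ with $\mu_i>0$, choose if possible a coordinate $a_i$ such that flipping it in $x$ lowers $u_i$ by at least $\mu_i$. Let $J$ be the set of chosen coordinates. By goodness there is a point $q$ with $r(q)=1$ and $q_J=x_J$ which satisfies $(*)$ for $u_1,\dots,u_k$. We check that $u_i(q)\ge\mu_i$ for every $i$.

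- If $\mu_i\le0$, apply $(*)$ with $b'=0$ and $\tau=x_J$. This gives $u_i(q)\ge u_i(p)\ge0\ge\mu_i$.
- If $a_i$ was chosen, apply $(*)$ with $b'=0$ and with $\tau$ equal to $x_J$ flipped at $a_i$. This gives $u_i(q)\ge u_i(p)+\mu_i\ge\mu_i$.
- Otherwise $\mu_i>0$ and no flip lowers $u_i(x)$ by as much as $\mu_i$. Hence $u_i(q)\ge u_i(x)-n\mu_i\ge\mu_i$.

So $g$ accepts $q$, which is a negative example in $S$. This is a contradiction. ∎

### 4.2 Polygons

With $j$ halfspaces we can make the learner divide its halfspaces among many sides of a polygon, and then apply the preceding argument to a side which receives few of them. This yields our main result.

**Theorem 8** *There is an absolute constant $c$ such that, for all $n\ge1$ and $2\le j\le k$,*

$$\Phi^{1/4}\le m(n,j,k)\le\Phi^c,\qquad\text{where }\Phi=\min\{2^n,\ nk2^{k/j}\}.$$

**Proof:** The lower bound follows from Theorem 2, since $k/j\le2\lfloor k/j\rfloor$. For the upper bound, $2^n$ examples always suffice, and Theorem 7 covers $j<12$. So let $j\ge12$ and $\ell=\lceil4k/j+\log(8nk)\rceil$. It is enough to teach some member of $H_j$ with $2^{O(\ell)}$ examples, and we may assume $\lfloor n/2\rfloor\ge K_1\ell$.

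Divide the variables into two nearly equal sets and apply Lemma 6 to each. This gives a map $\rho=(r_1,r_2)$ from the cube to $\mathbb Z^2$. Let $\mathcal U$ consist of sums of one form from each of the two sets supplied by the lemma. Every form equals $u-\mu\cdot\rho$ for some $u\in\mathcal U$ and $\mu\in\mathbb R^2$. The sets $\{\rho=b\}$ with $\|b\|_\infty\le4^\ell$ have $2^{O(\ell)}$ points each. They are $\ell$-good for $\mathcal U$, since $q$ and $p$ can be chosen separately on the two sets of variables.

Let $\nu_1,\dots,\nu_j$ be equally spaced unit vectors in the plane. Put $R=3j^2$ and $L=4(5n+R+3)\le4^\ell$, and define

$$\Pi=\{b\in\mathbb R^2:\nu_e\cdot b\le R\text{ for all }e\},\qquad f=\rho^{-1}(\Pi),\qquad S=\{x:\|\rho(x)\|\le L\}.$$

Then $f\in H_j$ and $|S|=2^{O(\ell)}$. The polygon $\Pi$ lies between the discs of radii $R$ and $2R$ about the origin, so $f\subseteq S$.

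Suppose that $g\in H_k$ agrees with $f$ on $S$ and accepts some $x\notin S$. Write its forms as $u_i-\mu_i\cdot\rho$ with $u_i\in\mathcal U$. Let $b_i$ be an integer point within distance 1 of $(R-1)\mu_i/\|\mu_i\|$, or let $b_i=0$ if $\mu_i=0$. Then $b_i\in\Pi$, and so

$$u_i(p)\ge\mu_i\cdot b_i\ge(R-2)\|\mu_i\|\qquad\text{whenever }\rho(p)=b_i.\tag{4}$$

Say that $i$ *guards* $e$ if $\mu_i\ne0$ and the angle between $\mu_i$ and $\nu_e$ is less than $\pi/j$. Each $i$ guards at most one $e$. At least $\lfloor j/3\rfloor\ge j/4$ of the vectors $\nu_e$ lie within angle $\pi/3$ of $\rho(x)$. Fix one of them which has at most $4k/j$ guards. Let $b$ be an integer point within distance 1 of $(R+2)\nu_e$. Then $b\notin\Pi$ and $\|b\|\le R+3$.

For each guard $i$ of $e$, choose if possible a coordinate $a_i$ such that flipping it in $x$ lowers $u_i$ by at least $5\|\mu_i\|$. The set $J$ of chosen coordinates has size at most $\ell$. Since $k\le2^\ell$, there is a point $q$ with $\rho(q)=b$ and $q_J=x_J$ which satisfies $(*)$ for all of $u_1,\dots,u_k$. We check that $u_i(q)\ge\mu_i\cdot b$ for every $i$.

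- Suppose that $i$ does not guard $e$. Using $1-\cos(\pi/j)\ge2/j^2$, we have
$$\mu_i\cdot b\le\bigl((R+2)\cos(\pi/j)+1\bigr)\|\mu_i\|\le(R-2)\|\mu_i\| .$$
By $(*)$ with $b'=b_i$ and $\tau=x_J$, together with (4), this is at most $u_i(q)$.

- Suppose that $a_i$ was chosen. Apply $(*)$ with $b'=b_i$ and with $\tau$ equal to $x_J$ flipped at $a_i$. Then (4) gives $u_i(q)\ge(R+3)\|\mu_i\|\ge\mu_i\cdot b$.

- Otherwise $i$ guards $e$ and no flip lowers $u_i(x)$ by as much as $5\|\mu_i\|$. The angle between $\mu_i$ and $\rho(x)$ is at most $5\pi/12$, whose cosine exceeds $1/4$. Hence $u_i(x)\ge\mu_i\cdot\rho(x)\ge L\|\mu_i\|/4$, and
$$u_i(q)\ge(L/4-5n)\|\mu_i\|=(R+3)\|\mu_i\|\ge\mu_i\cdot b .$$

So $g$ accepts the negative example $q\in S$, a contradiction. Thus $S$ teaches $f$. ∎

For $2\le j\le n^{O(1)}$, Theorem 8 says that some intersection of $j$ halfspaces has a teaching sequence of polynomial length in $H_k$ exactly when $k=O(j\log n)$. By Theorem 1, the corresponding condition for $j=1$ is $k=O(1)$.

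The constant $c$ in our proof is very large, and we have not determined the best exponent. In particular we do not know whether $2^kn^{O(1)}$ examples suffice for some hyperplane. Our upper bounds also concern only the length of a teaching sequence. The hyperplane of Theorem 7 is chosen at random, and listing its positive points means solving a subset-sum instance. It would be interesting to attain the same bounds with an explicit target whose teaching sequence can be constructed efficiently.
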